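# Convergence diagnosis via two sets: sharp capacity inequalities for Markov chains without reversibility

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Markov chain observed only in two disjoint sets produces a secondary chain with two switching frequencies. We prove that for every ergodic chain on a standard Borel space, reversible or not, the slowest such pair of sets determines the singular value gap within a factor of 4. It therefore determines, up to universal constants, the worst-case averaging time and the mean randomized burn-in needed to halve the $\chi^2$ distance. The main step is a sharp comparison theorem. If the switching rates to a fixed set are bounded below by a convex function of the stationary measure, then the Green operator is dominated, after rearrangement, by that of a one-dimensional reversible model. In particular, Maz'ya's capacity criterion keeps its optimal constant 4 without reversibility, while the optimal constant in the converse inequality becomes $2/\pi$.

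**Keywords:** convergence diagnosis, Markov Chain Monte Carlo, secondary chain, nonreversible chains, capacity, Hardy inequality.

## 1. Introduction

An MCMC method estimates an integral with respect to a distribution $\mu$ by averaging along a Markov chain whose kernel $P$ preserves $\mu$. Its user has to choose the burn-in $n_{\rm stat}$ and the moment $n_{\rm Var}$ at which the averaging stops.

Romaniuk (2008) approached convergence diagnosis through a *secondary chain*, obtained by observing the trajectory only in two special sets (see also Guihenneuc-Jouyaux and Robert, 1998). This observation yields two numbers, the frequencies $\alpha$ and $\beta$ of moving from each set to the other. He left open how the diagnosis depends on the number and allocation of the sets. Behind this lies a basic question: how much of the convergence of a chain can be seen from two sets?

We show that two suitably placed sets always reveal the time scale on which averages converge. Let $\gamma$ be the smallest singular value of $I-P$ on centred functions. Let $\Phi$ be the infimum of $\max(\alpha,\beta)$ over all pairs of disjoint sets of positive measure. For every ergodic chain on a standard Borel space we prove
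$$\Phi/4\le\gamma\le4\Phi, \tag{1}$$
and the constant $1/4$ is optimal. No reversibility, sector condition or minorization is assumed.

The lower bound follows from a more precise result. Fix a set $B$, let $G_B$ be the Green operator of the chain killed on $B$, and let $J(A,B)$ be the stationary rate of switches from $A$ to $B$. Suppose that $J(A,B)\ge c(\mu(A))$ for all $A$ disjoint from $B$, where $c$ is continuous, convex, nonnegative and vanishes exactly at $0$. Then for $f,g\ge0$,
$$\langle g,G_Bf\rangle\le\int_0^1\!\!\int_0^1\frac{g^\downarrow(r)\,f^\downarrow(s)}{c(r\vee s)}\,dr\,ds, \tag{2}$$
where the arrow denotes decreasing rearrangement. Birth-and-death chains approach equality. Thus, for a given convex bound on the switching rates, nonreversible chains are no worse than the reversible one-dimensional model.

Section 2 contains the basic definitions. Section 3.1 introduces the switching rates, and Section 3.2 shows how to select one point from each excursion. Section 3.3 uses this selection to prove (2). Section 3.4 derives (1) and the bounds on run lengths. Section 4 treats the extremal examples and the lifted Metropolis algorithm. Section 5 contains concluding remarks.

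The rate $J$ is the capacity of potential theory. Under symmetry, the capacity criterion with constant 4 is classical (Maz'ya, 1985; Fukushima and Uemura, 2003), and (2) is a symmetrization inequality in the spirit of Talenti (1976). For finite reversible chains, versions of (1) are due to Schild (2018) and to Miller, Walkington and Wang (2019). The symmetric theory rests on the fact that capacity is a minimum of the Dirichlet form, which fails without reversibility (see Gaudillière and Landim, 2014).

For nonreversible chains, Chatterjee (2023) showed that $\gamma$ governs empirical averages; see Xu (2026) and Eberle and Lörler (2026) for general processes. His Cheeger inequality places $\gamma$ between multiples of the bottleneck ratio and of its square. Inequality (1) has no such quadratic loss. Hermon (2023) characterized a closely related relaxation time of finite chains, up to absolute constants, by stationary hitting times of large sets.

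Our proof borrows four classical ideas: the sandwich theorem for submodular functions (Frank, 1982), selections of random sets (Artstein, 1983), splitting a path at its maximum (Greenwood and Pitman, 1980), and the link between martingale maxima and Hardy's operator (Blackwell and Dubins, 1963).

## 2. Basic definitions and facts

Let $P$ be a transition kernel on a standard Borel space $\mathcal X$, with a stationary distribution $\mu$ which is not a point mass. All sets and functions are measurable, and identities between functions hold almost everywhere. Norms and scalar products refer to $\mu$. The symbol $\pi$ always denotes the number.

The symbols $\Pr$ and $\mathbb E$ refer to the stationary chain $(X_n)_{n\in\mathbb Z}$, and $\mathbb E_x$ to the chain started at $x$. The reversed chain has the adjoint kernel $P^*$.

We assume throughout that the chain is *ergodic*, in the sense that each set of positive measure is almost surely visited at some positive time. By stationarity it is then visited at arbitrarily large positive and negative times. Aperiodicity is not required.

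**Definition 1.** The *singular value gap* is
$$\gamma=\inf\Big\{\|(I-P)h\|_2:\ \int h\,d\mu=0,\ \|h\|_2=1\Big\}.$$

For reversible chains this is the usual spectral gap.

**Definition 2.** Let $0<\mu(B)<1$, $D=\mathcal X\setminus B$ and $\tau_B=\min\{n\ge0:X_n\in B\}$. The *Green operator* acts on functions on $D$, extended by zero to $B$, by
$$G_Bf(x)=\mathbb E_x\sum_{0\le n<\tau_B}f(X_n).$$

For $f\ge0$ on a space with a finite measure $m$, put $f^\downarrow(r)=\inf\{t\ge0:m(f>t)\le r\}$. We need three standard facts.

**Lemma 1.** *Let $f,g\ge0$.*

*(a) $\int_0^zf^\downarrow=\sup\{\int f\xi\,dm:\ 0\le\xi\le1,\ \int\xi\,dm\le z\}$.*

*(b) $\int fg\,dm\le\int_0^\infty f^\downarrow g^\downarrow$.*

*(c) If $F_1,F_2\ge0$ and $\int_0^zF_1\le\int_0^zF_2$ for all $z$, then $\int_0^\infty F_1H\le\int_0^\infty F_2H$ for every nonincreasing $H\ge0$.*

Part (a) is the Neyman–Pearson lemma. For (b) and (c) see Bennett and Sharpley (1988, Chapter 2).

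## 3. Convergence diagnosis based on two sets

### 3.1. Secondary chain and switching rates

**Definition 3.** For disjoint sets $A,B$, the *switching rate* is
$$J(A,B)=\Pr(X_0\in A,\text{ and the first visit to }A\cup B\text{ after time }0\text{ is in }B).$$
If both sets have positive measure, put $\alpha=J(A,B)/\mu(A)$ and $\beta=J(B,A)/\mu(B)$. Let $\Phi$ be the infimum of $\max(\alpha,\beta)$ over all such pairs.

The secondary chain records which of the two sets is occupied at successive visits to $A\cup B$. By the ergodic theorem, $\alpha$ and $\beta$ are the limits of its empirical transition frequencies, given by formulas (59) and (60) of Romaniuk (2008). Both limits are positive. The secondary chain is Markov if the sets are atoms, but we do not assume this. We will use the standard fact that the first-return kernel on a set preserves the restriction of $\mu$ to that set.

Fix $B$ and $D$ as in Definition 2. On the event $\{X_0\in B\}$, let $\ell+1$ be the first return time to $B$, and call $(X_1,\dots,X_\ell)$ the *tour*. It may be empty. Write
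$$\mathbf P(\cdot)=\Pr(\,\cdot\,;X_0\in B),\qquad \mathbf E(\cdot)=\mathbb E(\,\cdot\,;X_0\in B).$$
On $\{X_0\in D\}$, time $0$ lies in the tour between two consecutive visits to $B$. For every nonnegative function $F$ of a tour and a position in it,
$$\mathbf E\sum_{t=1}^{\ell}F(\text{tour},t)=\mathbb E\big[F(\text{tour containing }0,\ \text{position of }0);\,X_0\in D\big]. \tag{3}$$
To see this, shift time by $t$ in the $t$-th term.

**Lemma 2.** *For $A\subset D$,*
$$J(A,B)=J(B,A)=\mathbf P(\text{the tour meets }A). \tag{4}$$
*The rate $J$ is nondecreasing in each argument and is unchanged by time reversal.*

*Proof.* The second equality is the definition of $J(B,A)$. For the first, apply (3) to the indicator that $t$ is the last visit of the tour to $A$. Monotonicity follows from (4). Finally, shifting time by $\ell+1$, separately for each value of $\ell$, shows that on $\{X_0\in B\}$ the tour preceding time $0$ has the same law as the tour following it. Hence the tours of the reversed chain are the reversed tours. ∎

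### 3.2. Selecting one point from each tour

In this section $c:[0,1]\to[0,\infty)$ is continuous and convex, with $c(0)=0$ and $c(v)>0$ for $v>0$. We assume that
$$J(A,B)\ge c(\mu(A))\quad\text{for all }A\subset D. \tag{5}$$
First we place a measure between the two sides of (5).

**Lemma 3.** *There is a bounded function $\lambda>0$ on $D$ such that, for all $A\subset D$ and all $\xi:D\to[0,1]$,*
$$\int_A\lambda\,d\mu\le J(A,B),\qquad \int\xi\lambda\,d\mu\ge c\Big(\int\xi\,d\mu\Big). \tag{6}$$

*Proof.* For bounded $u$ on $D$ define
$$\Gamma^+(u)=\mathbf E\max\{0,u(X_1),\dots,u(X_\ell)\}.$$
This functional is sublinear, and $\Gamma^+(u)\le\|u\|_1$ by (3). For $u\ge0$, formulas (4) and (5) give
$$\Gamma^+(u)=\int_0^\infty J(\{u>t\},B)\,dt\ \ge\ \Gamma^-(u):=\int_0^\infty c(\mu(u>t))\,dt.$$

The functional $\Gamma^-$ is positively homogeneous and superadditive. Indeed, for $c(v)=(v-a)_+$ it equals $\int u\,d\mu-\int_0^au^\downarrow$, which is superadditive by Lemma 1(a). Every admissible $c$ is a positive mixture of these functions.

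By the sandwich form of the Hahn–Banach theorem, there is a linear functional $\Lambda\le\Gamma^+$ with $\Lambda\ge\Gamma^-$ on nonnegative functions. Since $|\Lambda(u)|\le\|u\|_1$, it has a bounded density $\lambda\ge0$. The first part of (6) is $\Lambda(1_A)\le\Gamma^+(1_A)$. The second follows from Jensen's inequality:
$$\Lambda(\xi)\ge\int_0^1c(\mu(\xi>t))\,dt\ge c\Big(\int\xi\,d\mu\Big).$$
Taking $\xi=1_{\{\lambda=0\}}$ shows that $\lambda>0$. ∎

Next we nearly realize this measure by selecting a point of each tour with probability proportional to a weight. It is essential that the weight depends only on the current state. For a function $w\ge0$ on $D$, let $W_w$ be the sum of $w(X_t)$ over the tour containing time $0$.

**Lemma 4.** *For each $0<\eta<1$ there is $w:D\to(0,\infty)$ such that*
$$\lambda'(x):=w(x)\,\mathbb E\big[W_w^{-1}\mid X_0=x\big]\ge\eta\lambda(x). \tag{7}$$

*Proof.* Put $H_w(x)=\mathbb E[(1+W_w)^{-1}\mid X_0=x]$ and define
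$$w_0=0,\qquad w_{n+1}=\eta\lambda/H_{w_n}.$$
Tours are finite, so each $w_n$ is finite. Since $H_w$ decreases in $w$, the sequence $w_n$ increases to a limit $w\ge\eta\lambda$. Moreover,
$$w_nH_{w_n}\le w_{n+1}H_{w_n}=\eta\lambda.$$

Let $S=\{w=\infty\}$. By (3) and (6),
$$\mathbf E\,\frac{\sum_{t=1}^\ell 1_S(X_t)w_n(X_t)}{1+\sum_{t=1}^\ell w_n(X_t)}=\int_Sw_nH_{w_n}\,d\mu\le\eta\int_S\lambda\,d\mu\le\eta J(S,B).$$
The fraction converges boundedly to the indicator that the tour meets $S$. Hence $J(S,B)\le\eta J(S,B)$, so $J(S,B)=0$, and (6) gives $\mu(S)=0$.

Passing to the limit in the recursion now yields $wH_w=\eta\lambda$, which implies (7). ∎

### 3.3. Constraints for the Green operator

**Theorem 1.** *Let $c$ be as in Section 3.2 and suppose that (5) holds. Then inequality (2) holds for all $f,g\ge0$ on $D$.*

*Proof.* We may assume that $f$ and $g$ are bounded. Fix $\eta$, and take $w$ and $\lambda'$ from Lemma 4.

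*Step 1. Priorities.* Let $(E_n)$ be independent standard exponential variables, independent of the chain. Then $Z_n=(X_n,E_n)$ is a stationary Markov chain, and (3) applies to it. Let $\tilde\mu$ be its stationary law restricted to $D\times(0,\infty)$.

Give each time $n$ with $X_n\in D$ the priority $w(X_n)/E_n$. Ties have probability zero. A time is a *left record* if its priority exceeds all earlier priorities in its tour, and a *right record* if it exceeds all later ones. The *peak* of a nonempty tour is the unique time which is both. Given the trajectory of $X$, the peak is selected with probabilities proportional to $w$.

Let $a(z)$ and $b(z)$ be the conditional probabilities, given $Z_0=z$, that $0$ is a left record and a right record, respectively. Both are positive. Past and future are conditionally independent given $Z_0$. Therefore, by (3), the measure
$$m(dz)=a(z)b(z)\,\tilde\mu(dz)$$
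is the image of $\mathbf P$, on nonempty tours, under the value of $Z$ at the peak. Also
$$\mathbb E[a(Z_0)b(Z_0)\mid X_0]=\lambda'(X_0)\quad\text{on }\{X_0\in D\}, \tag{8}$$
so the first marginal of $m$ is $\lambda'\mu$.

*Step 2. Splitting at the highest priority.* Put $\varphi=f/\lambda'$ and $\psi=g/\lambda'$, regarded as functions of $z$, and let $\tilde f=\varphi ab$ and $\tilde g=\psi ab$. Then
$$\langle g,G_Bf\rangle=\mathbf E\sum_{1\le s\le t\le\ell}g(X_s)f(X_t)\le\mathbf E\sum_{1\le s\le t\le\ell}\tilde g(Z_s)\tilde f(Z_t). \tag{9}$$
The equality is (3). For the inequality, condition on the trajectory of $X$. The terms with $s<t$ have equal expectations by (8) and the independence of the $E_n$. For $s=t$, use $\mathbb E[(ab)^2\mid X_t]\ge\lambda'(X_t)^2$.

For a time $k$ in a tour, let $L_k$ be the sum of $\tilde g(Z_s)$ over those $s\le k$ in the tour for which $k$ has the highest priority in $[s,k]$. Let $R_k$ be the sum of $\tilde f(Z_t)$ over those $t\ge k$ in the tour for which $k$ has the highest priority in $[k,t]$.

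Classifying each pair $s\le t$ by the time of highest priority in $[s,t]$ turns the last sum in (9) into $\sum_kL_kR_k$. Define
$$U=\frac{\mathbb E[L_0\mid Z_0]}{a},\qquad V=\frac{\mathbb E[R_0\mid Z_0]}{b}.$$
The variables $L_0$ and $R_0$ are conditionally independent given $Z_0$. Thus (3) gives
$$\langle g,G_Bf\rangle\le\int UV\,dm. \tag{10}$$

*Step 3. A dual formula for $V$.* Let $k(t)$ be the time of highest priority from the beginning of the tour up to and including $t$. For a function $0\le\xi\le1$ of $z$, put
$$T\xi(z)=\mathbb E[\xi(Z_{k(0)})\mid Z_0=z].$$
We have $k(t)=k$ exactly when $k$ is a left record and $t$ is counted in $R_k$. Conditional independence and two applications of (3) yield
$$\begin{aligned}\int\xi V\,dm&=\mathbf E\sum_{k=1}^\ell 1_{\{k\text{ is a left record}\}}\,\xi(Z_k)R_k\\&=\mathbf E\sum_{t=1}^\ell\tilde f(Z_t)\,\xi(Z_{k(t)})=\int\varphi\,T\xi\,dm.\end{aligned} \tag{11}$$

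*Step 4. A maximal inequality.* We claim that
$$m(T\xi>y)\le\frac1y\int\xi\,dm\qquad(y>0). \tag{12}$$
On $\{X_0\in B\}$, consider the tour preceding time $0$, and let $\Xi$ be the value of $\xi(Z)$ at its peak. Put $\Xi=0$ if this tour is empty or $X_0\notin B$. Then
$$M_j=\mathbb E[\Xi\mid Z_0,Z_{-1},\dots,Z_{-j}]$$
is a nonnegative martingale with mean $\int\xi\,dm$.

Consider the event that $X_0\in B$ and $-j$ is a right record of this tour. It is determined by $Z_0,\dots,Z_{-j}$. On this event the peak is $k(-j)$. Since $Z_{k(-j)}$ is a function of $Z_{-j},Z_{-j-1},\dots$, the Markov property gives $M_j=T\xi(Z_{-j})$ there.

The peak is itself a right record. Hence the value of $T\xi$ at the peak is at most $\sup_jM_j$, and Doob's maximal inequality proves (12).

*Step 5. Rearrangement.* Rearrange $U,V,\varphi,\psi$ and $T\xi$ with respect to $m$. Put
$$\hat\varphi(s)=\int_s^\infty\varphi^\downarrow(r)\,\frac{dr}{r},$$
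and define $\hat\psi$ in the same way. If $\int\xi\,dm\le v$, then (12) and $T\xi\le1$ give $(T\xi)^\downarrow(r)\le\min(1,v/r)$. From (11) and Lemma 1(a), (b),
$$\int_0^vV^\downarrow\le\int_0^\infty\varphi^\downarrow(r)\min(1,v/r)\,dr=\int_0^v\hat\varphi.$$
Reversing time in Steps 3 and 4 gives $\int_0^vU^\downarrow\le\int_0^v\hat\psi$. Now apply Lemma 1(b), then Lemma 1(c) twice, and then Fubini's theorem:
$$\begin{aligned}\int UV\,dm\le\int_0^\infty\hat\psi\hat\varphi&=\iint\frac{\psi^\downarrow(r)\varphi^\downarrow(s)}{r\vee s}\,dr\,ds\\&=\int_0^\infty\Big(\int_0^y\psi^\downarrow\Big)\Big(\int_0^y\varphi^\downarrow\Big)\frac{dy}{y^2}.\end{aligned} \tag{13}$$

It remains to return to $\mu$. The function $\varphi$ depends only on $x$, so by Lemma 1(a), $\int_0^y\varphi^\downarrow$ is the supremum of $\int f\xi\,d\mu$ over $\xi:D\to[0,1]$ with $\int\xi\lambda'\,d\mu\le y$. By (6) and (7), every such $\xi$ satisfies $\eta\,c(\int\xi\,d\mu)\le y$. Since $c$ is increasing,
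$$\int_0^y\varphi^\downarrow\le\int_0^1f^\downarrow(s)\,1_{\{\eta c(s)\le y\}}\,ds.$$
The same holds for $\psi$ and $g$. Substituting in (13) and integrating in $y$ bounds (10) by $1/\eta$ times the right side of (2). Let $\eta\uparrow1$. ∎

Theorem 1 does not require a positive gap. For example, if $c(v)=\kappa v^{1+\delta}$ with $0\le\delta<1$, then $f=g=1_D$ gives $\mathbb E\tau_B\le2/(\kappa(1-\delta))$.

For linear $c$ we obtain a two-sided criterion. Put
$$T_B=\sup\Big\{\frac{\mu(A)}{J(A,B)}:\ A\subset D,\ \mu(A)>0\Big\}\in[1,\infty].$$

**Theorem 2.** *For $1<p<\infty$ we have $\|G_B\|_{p\to p}\le\frac{p^2}{p-1}T_B$. Moreover,*
$$\frac2\pi\,T_B\le\|G_B\|_{2\to2}\le4\,T_B. \tag{14}$$

*Proof.* If $T_B<\infty$, apply Theorem 1 with $c(v)=v/T_B$. The kernel $1/(r\vee s)$ has norm $p^2/(p-1)$ on $L^p(0,\infty)$ (Hardy, Littlewood and Pólya, 1952, Theorem 341). This proves the upper bounds.

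For the lower bound we use an analogue of the Prüfer angle. Assume $\|G_B\|_{2\to2}<\infty$ and fix $A\subset D$ of positive measure. Let $Q$ be the first-return kernel on $A$ of the chain killed on $B$, so that
$$K:=\sum_{n\ge0}Q^n=1_AG_B1_A.$$
The measure $q(dx,dy)=\mu(dx)Q(x,dy)$ on $A\times A$ has marginals $\mu|_A-e_1$ and $\mu|_A-e_2$. Here $e_1$ and $e_2$ are nonnegative measures, each of mass $J(A,B)$.

Let $0<\sigma<1/\|G_B\|_{2\to2}$. The Neumann series gives $u,v\in L^2(\mu|_A)$ with $u=K(1+\sigma v)$ and $v=K^*(1+\sigma u)$. They satisfy $u,v\ge1$ and
$$u-Qu\ge\sigma v,\qquad v-Q^*v\ge\sigma u.$$
Write $u=\rho\cos\theta$ and $v=\rho\sin\theta$, with $\theta\in[0,\pi/2]$. Multiply the two inequalities by $v/\rho^2$ and $u/\rho^2$, respectively, add them and integrate:
$$\sigma\mu(A)\le2\int_A\sin\theta\cos\theta\,d\mu-\int\sin\theta(x)\cos\theta(y)\Big(\frac{\rho(y)}{\rho(x)}+\frac{\rho(x)}{\rho(y)}\Big)dq.$$
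The bracket is at least $2$. With $F(s,t)=\sin s\cos s+\sin t\cos t-2\sin s\cos t$, we get
$$\sigma\mu(A)\le\int F(\theta(x),\theta(y))\,dq+\int F(\theta,\pi/2)\,de_1+\int F(0,\theta)\,de_2.$$

On $[0,\pi/2]^2$ we have $F(s,t)\le t-s$. Indeed, $t-s-F(s,t)$ vanishes at $s=t$, and its derivative in $s$ is $2\cos s\,(\cos t-\cos s)$. Consequently,
$$\sigma\mu(A)\le\int(\theta(y)-\theta(x))\,dq+\int\Big(\frac\pi2-\theta\Big)de_1+\int\theta\,de_2=\frac\pi2J(A,B).$$
The terms containing $\theta$ cancel because of the form of the marginals of $q$. Let $\sigma\uparrow1/\|G_B\|_{2\to2}$. ∎

Romaniuk (2008) assumes geometric tails for hitting and return times in his conditions (40) and (41), and estimates their constants by simulation. Switching rates give explicit constants.

**Corollary 1.** *Suppose that $T_B<\infty$, and put $\epsilon=1/(4T_B)$. For every $A\subset D$,*
$$\int_A\mathbb E_x(1-\epsilon)^{-\tau_B}\,\mu(dx)\le4\sqrt{\mu(A)\mu(D)}.$$
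*In particular, $\Pr(\ell\ge n\mid X_0\in B)\le4(1-\epsilon)^n\mu(D)/\mu(B)$ for $n\ge1$.*

*Proof.* Put $u_0=0$ and $u_{n+1}=1+\epsilon G_Bu_n$ on $D$. Since $G_B^k1(x)=\mathbb E_x\binom{\tau_B+k-1}{k}$, these functions increase to $\mathbb E_x(1-\epsilon)^{-\tau_B}$.

Let $v=\mu(D)$ and $e(r)=2\sqrt{v/r}\,1_{\{r\le v\}}$. Direct integration gives
$$e(r)=1+\frac14\int_0^v\frac{e(s)}{r\vee s}\,ds\qquad(0<r\le v).$$
Suppose that $\int_0^zu_n^\downarrow\le\int_0^ze$ for all $z$. Then Theorem 1 and Lemma 1(c) give $\int\xi u_{n+1}\,d\mu\le\int\xi^\downarrow e$ for every $\xi:D\to[0,1]$. By Lemma 1(a), the supposition then holds for $u_{n+1}$, and hence for all $n$. Taking $z=\mu(A)$ proves the first claim.

The second follows from $\mathbf P(\ell\ge n)\le\Pr(\tau_B\ge n)$ and Markov's inequality. ∎

### 3.4. Run lengths for the initial chain

**Lemma 5.** *Let $h\in L^2$, and suppose that $B=\{h\le t\}$ satisfies $0<\mu(B)<1$. Then*
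$$\|(h-t)_+\|_2\le4T_B\,\|1_{\{h>t\}}(I-P)h\|_2.$$

*Proof.* Put $u=(h-t)_+$, $f=1_D|(I-P)h|$ and $P_D=1_DP1_D$. On $D$ we have $u=(I-P)h+P(h-t)\le f+P_Du$. Iteration gives $u\le G_Bf+P_D^nu$. By stationarity and ergodicity,
$$\|P_D^nu\|_1=\mathbb E[u(X_0);\,X_{-n},\dots,X_0\in D]\to0.$$
Thus $u\le G_Bf$, and Theorem 2 applies. ∎

**Theorem 3.** *For every ergodic chain, $\gamma\ge\Phi/4$. For every pair of disjoint sets of positive measure, $\gamma\le2(\alpha+\beta)$. In particular, (1) holds.*

*Proof.* For the lower bound assume $\Phi>0$. Let $h$ be centred, let $t$ be a median of $h$, and put $B=\{h\le t\}$. Every $A\subset\{h>t\}$ has $\mu(A)\le\mu(B)$, so $J(A,B)\ge\Phi\mu(A)$. Lemma 5 gives
$$\|(h-t)_+\|_2\le\frac4\Phi\,\|1_{\{h>t\}}(I-P)h\|_2,$$
which is trivially true also when $\mu(B)=1$. Apply the same argument to $-h$ and add the squares:
$$\|h\|_2\le\|h-t\|_2\le\frac4\Phi\|(I-P)h\|_2.$$

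For the upper bound put $S=A\cup B$, $J=J(A,B)$ and $\kappa=2(\alpha+\beta)$. Accept each visit to $S$, including a visit at time $0$, independently with probability $\kappa/(1+\kappa)$. Let $g(x)$ be the probability, starting from $x$, that the first accepted visit lies in $A$. First-step analysis gives
$$(I-P)g=\kappa r,\qquad r=1_S(1_A-g).$$
In particular $\int r\,d\mu=0$. The function $g$ is not constant, since otherwise $r=0$ and $g=1_A$ on $S$.

Let $Q$ be the first-return kernel on $S$. We have $Pg=Qg$ on $S$, and $Q$ preserves $\mu|_S$. Since $0\le g\le1$,
$$\kappa\int_Ar\,d\mu=\int_S\mu(dx)\int_SQ(x,dy)\,\big(1_A(y)-1_A(x)\big)g(y)\le J.$$
Put $f=1_A-\mu(A)/\mu(S)$ on $S$, so that $\int_Sf^2d\mu=J/(\alpha+\beta)$. On $S$, the function $f-r$ has mean zero and differs from $g$ by a constant. Therefore
$$\operatorname{Var}_\mu g\ge\int_S(f-r)^2d\mu\ge\frac{J}{\alpha+\beta}-\frac{2J}{\kappa}+\|r\|_2^2=\|r\|_2^2.$$
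Testing Definition 1 with the centred and normalized $g$ gives $\gamma\le\kappa$. ∎

We now return to the two run lengths. For averages after stationarity has been reached, define
$$v(n)=\sup_{\operatorname{Var}_\mu f=1}\operatorname{Var}\Big(\frac1n\sum_{k=1}^nf(X_k)\Big).$$
The relation between $v(n)$ and $\gamma$ is due to Chatterjee (2023). We include a short argument for our setting.

**Corollary 2.** *For all $n\ge1$,*
$$1-\frac43\,n\Phi\le v(n)\le\frac{16}{n\Phi}.$$

*Proof.* For centred $h$ of norm one, $\langle h,P^kh\rangle\ge1-k\|(I-P)h\|_2$. Summing the covariances gives $v(n)\ge1-n\gamma/3$.

If $\gamma>0$ and $f=(I-P)h$ with $h$ centred, then
$$\operatorname{Var}\sum_{k=1}^nf(X_k)=2\Big\langle f,\,nh-\sum_{k=1}^nP^kh\Big\rangle-n\|f\|_2^2\le\frac{4n}{\gamma}\|f\|_2^2.$$
Such $f$ are dense among centred functions by the mean ergodic theorem. Now use (1). ∎

A *randomized burn-in* is a random number $N$ of steps, independent of the chain. Geometric variables below take values in $\{0,1,\dots\}$. Write $\chi^2(\nu)=\|d\nu/d\mu-1\|_2^2$. For $0<v\le1/2$ let
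$$\Phi(v)=\inf\Big\{\frac{J(A,B)}{\mu(A)}:\ A\cap B=\emptyset,\ \mu(A)>0,\ \mu(B)\ge1-v\Big\},$$
with $\inf\emptyset=\infty$. Note that $\Phi(v)\ge\Phi$.

**Corollary 3.** *Suppose that $\Phi>0$.*

*(a) A geometric burn-in with mean $4/\Phi$ at least halves $\chi^2$ for every initial distribution. Every randomized burn-in with this property has mean at least $1/(14\Phi)$.*

*(b) Let the initial distribution satisfy $\|d\nu/d\mu\|_2^2\le2^k$ for an integer $k\ge3$. Let $N$ be a sum of independent geometric variables: one with mean $6/\Phi(2^{-i})$ for each $1\le i\le k-3$, and $l$ with mean $4/\Phi$. Then the law of $X_N$ is within $2^{(1-l)/2}$ of $\mu$ in total variation.*

*Proof.* Put $L=I-P^*$. By Lemma 2, the preceding results apply to $P^*$ with the same switching rates. A geometric burn-in with mean $t$ changes a density $h_0$ into $h=(I+tL)^{-1}h_0$. Since $\langle h,Lh\rangle\ge0$,
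$$\|h_0\|_2^2\ge\|h\|_2^2+t^2\|Lh\|_2^2. \tag{15}$$

(a) For $t=4/\Phi$, Theorem 3 gives $t\|Lh\|_2\ge\|h-1\|_2$. Subtracting $1$ from both sides of (15) proves the first claim.

Conversely, testing with densities $1+\delta h$, for bounded centred $h$ and small $\delta$, shows that the operator $\mathbb E(P^*)^N$ has norm at most $2^{-1/2}$ on centred functions. On the other hand,
$$\|h-\mathbb E(P^*)^Nh\|_2\le\mathbb EN\,\|Lh\|_2.$$
By (1), $4\Phi\,\mathbb EN\ge1-2^{-1/2}$, which gives the stated bound.

(b) We adapt the spectral profile argument of Goel, Montenegro and Tetali (2006). Suppose that $\|h_0\|_2^2\le2^{i+3}$ and $t=6/\Phi(2^{-i})$. We claim that $s=\|h\|_2^2\le2^{i+2}$.

Otherwise $\mu(h>s/4)\le4/s<2^{-i}$. Since $(h-s/4)_+^2\ge h^2-sh/2$, Lemma 5 gives
$$\frac s2\le\|(h-s/4)_+\|_2^2\le\frac{16}{\Phi(2^{-i})^2}\|Lh\|_2^2.$$
Then (15) yields $\|h_0\|_2^2\ge2s>2^{i+3}$, a contradiction.

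Apply the claim for $i=k-3,\dots,1$, and then apply (a) $l$ times. The final $\chi^2$ is at most $7\cdot2^{-l}$, and total variation is at most $\frac12\sqrt{\chi^2}$. ∎

For a countable chain started at $x_0$, it suffices to take $k\ge3$ with $2^k\ge1/\mu(x_0)$.

## 4. Examples of application

### 4.1. Extremal cases

For reversible chains, $J$ is the effective conductance of the network with edge conductances $\mu(x)P(x,y)$.

*Theorem 1 is sharp for every shape of $c$.* Fix $0<v<1$. Give mass $v/n$ to each of the states $1,\dots,n$, and the remaining mass to $B=\{n+1\}$. Choose nearest-neighbour conductances so that the resistance from $i$ to $B$ is $1/(\delta c(iv/n))$. For small $\delta>0$, adding holding probabilities gives a Markov chain.

Here $J(A,B)=\delta c(v\max A/n)\ge\delta c(\mu(A))$, and
$$\frac{G_B(i,j)}{\mu(j)}=\frac1{\delta c((i\vee j)v/n)}.$$
Take positive, continuous, nonincreasing $f,g$ on $[0,v]$ and evaluate them at the points $iv/n$. The left side of (2), for the profile $\delta c$, is then a lower Riemann sum of $\iint g(r)f(s)/(\delta c(r\vee s))\,dr\,ds$. Whenever this integral is finite, the ratio of the two sides of (2) tends to one as $n\to\infty$.

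*The upper constants in Theorem 2 and the constant $1/4$ in (1) are optimal.* Let $0<z<1$. On $\{0,1,\dots\}$, move up with probability $z/2$, move down with probability $1/2$ when possible, and otherwise stay. Then $\mu(k)=(1-z)z^k$.

For $b<a$, adding resistances gives $J(\{a\},\{b\})\ge(1-z)^2z^a/2$. A set with least element $a$ has measure at most $z^a$. Thus both $\Phi$ and $1/T_{\{0\}}$ are at least $(1-z)^2/2$.

The function $h_n(k)=z^{-k/p}1_{\{1\le k\le n\}}$ satisfies $(I-P)h_n=\kappa_ph_n$ outside $\{0,1,n,n+1\}$, where
$$\kappa_p=\tfrac12(1-z^{1/p})(1-z^{1-1/p}).$$
As $n\to\infty$, the exceptional terms stay bounded in $L^p$ and the mean of $h_n$ stays bounded, whereas $\|h_n\|_p\to\infty$. Hence $\|G_{\{0\}}\|_{p\to p}\ge1/\kappa_p$ and $\gamma\le\kappa_2$. Finally, $2\kappa_p/(1-z)^2\to(p-1)/p^2$ as $z\uparrow1$.

*The constant $2/\pi$ is optimal.* For the deterministic rotation on $n+1$ points and a one-point set $B$, we have $T_B=n$. The operator $G_B$ is the $n\times n$ triangular matrix of ones, whose norm is asymptotic to $2n/\pi$.

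For the rotation on $2n$ points, $\Phi=1/n$ and $\gamma=2\sin(\pi/(2n))$. Thus the constant on the right of (1) cannot be smaller than $\pi$.

The lazy rotation shows why the burn-in must be randomized. It has $\Phi(v)\ge1/(4nv)$, so Corollary 3(b) gives a burn-in with mean of order $n$ for any fixed accuracy. A deterministic burn-in needs order $n^2$ steps.

### 4.2. Lifted Metropolis case

Let $\omega$ be any positive probability vector on $\{1,\dots,n\}$, extended by zero. The lifted Metropolis chain without extra reversals (Gustafson, 1998; see also Diaconis, Holmes and Neal, 2000) has states $(x,d)$ with $d=\pm1$. It moves to $(x+d,d)$ with probability $\min(1,\omega(x+d)/\omega(x))$, and otherwise to $(x,-d)$. It is irreducible, with $\mu(x,d)=\omega(x)/2$.

For $1\le a\le b\le n$ put
$$R(a,b)=\frac1{\omega(a)}+\frac1{\omega(b)}+\sum_{x=a}^{b-1}\Big|\frac1{\omega(x+1)}-\frac1{\omega(x)}\Big|,$$
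and let
$$H=\max_{a\le b}\ \min\{\omega([1,a]),\omega([b,n])\}\,R(a,b).$$

**Corollary 4.** *For every such target $\omega$, the lifted chain satisfies $H/8\le1/\gamma\le8H$.*

*Proof.* Let $a<b$, $A=\{x\le a\}$ and $B=\{x\ge b\}$, with both directions included. Let $q$ be the probability of reaching $B$ before $A$. For $a\le x<b$ put
$$j_x=\tfrac12\min(\omega(x),\omega(x+1))\,\big(q(x+1,+)-q(x,-)\big).$$
Harmonicity at the two states over $x$, for $a<x<b$, gives
$$j_{x-1}=\tfrac12\omega(x)\big(q(x,+)-q(x,-)\big)=j_x.$$
All $j_x$ therefore equal $j_a=J(A,B)$. Telescoping $q(b,+)-q(a,-)=1$ gives
$$\frac1{J(A,B)}=\sum_{x=a}^{b-1}\frac2{\min(\omega(x),\omega(x+1))}-\sum_{x=a+1}^{b-1}\frac2{\omega(x)}=R(a,b).$$

For $a=b$, use $\{x<a\}\cup\{(a,-)\}$ and its complement. Their measures are at least $\omega([1,a])/2$ and $\omega([a,n])/2$. Every switch from the first to the second lands at $(a,+)$, so their switching rate is at most $\omega(a)/2=1/R(a,a)$. The two cases together give $\Phi\le2/H$.

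For $a<b$, every round trip between $A$ and $B$ visits both states over $a$ and both states over $b$. Also, visits to $(a,+)$ and $(a,-)$ alternate. Hence any two distinct states over sites $a\le b$ have switching rate at least $1/R(a,b)$.

Now take two disjoint sets whose smaller measure is $v>0$. Let $a$ be the least site with $\omega([1,a])\ge v/2$, and $b$ the greatest site with $\omega([b,n])\ge v/2$. The mass outside $[a,b]$ is less than $v$, so both sets contain a state over $[a,b]$. The quantity $R$ does not decrease when its interval is enlarged. By Lemma 2, the switching rate of the two sets is therefore at least $1/R(a,b)\ge v/(2H)$.

Thus $1/(2H)\le\Phi\le2/H$, and (1) completes the proof. ∎

This is a nonreversible counterpart of the Hardy criterion for birth-and-death chains (Miclo, 1999). In that criterion the resistance of the Metropolis chain is comparable to the sum of $1/\omega$. Lifting replaces this sum by the total variation of $1/\omega$ and its two endpoint values.

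For the uniform target, $H$ has order $n$. For a target whose weights alternate in the ratio $1:2$, it has order $n^2$. The bottleneck ratio has order $1/n$ in both cases, so it cannot distinguish these two samplers, while the secondary chains do.

## 5. Concluding remarks

Two special sets suffice to determine the singular value gap of any ergodic chain within a factor of 4. Their allocation matters: a single pair gives a necessary run length, while a sufficient one requires a bound for all pairs. The burn-in statements concern a randomized number of steps, and Section 4.1 shows that this restriction cannot be removed.

Two questions remain open. The best constant on the right of (1) lies between $\pi$ and $4$. Convexity of $c$ entered the proof of Theorem 1 only through Lemma 3, and we do not know whether (2) holds, with constant one, for every nondecreasing $c$.
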